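\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vl}{\boldsymbol{\lambda}}
\newcommand{\void}{\varnothing}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTLP}{\mathrm{OPT}^{\mathrm{LP}}}
\newcommand{\RP}{R^{\mathrm P}}
\newcommand{\RD}{R^{\mathrm D}}
\newcommand{\EP}{\mathcal{E}^{\mathrm P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bandits with Replenishable Knapsacks:\\ Save, then Spend}
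\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with replenishable knapsacks, a learner collects rewards under budget constraints, and its actions can restore resources as well as consume them. Bernasconi, Castiglioni, Celli and Fusco proved that a single algorithm, which is not told the replenishment rate, has a constant competitive ratio on adversarial inputs and $\tilde O(\sqrt T)$ regret on stochastic inputs. We give a short proof of this theorem using a different algorithm. The learner saves a reserve, prices it by the number of rounds it took to save, spends it, and starts again. Every completed cycle pays for itself, so only the last one contributes to the regret. The proof needs neither adaptive regret nor an argument that the Lagrange multipliers stay bounded. It also improves the factor $m^4/\nu^2$ in the error term to $1/\nu$, where $m$ is the number of resources and $\nu$ is the per-round budget plus the replenishment rate.
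\end{abstract}

\section{Introduction}

A learner acts for $T$ rounds and draws on $m$ resources, each with initial budget $\rho T$. In round $t$ it picks an action $x_t\in\cX$, earns $f_t(x_t)\in[0,1]$, and pays a cost vector $\vc_t(x_t)\in[-1,1]^m$. With non-negative costs this is the \emph{bandits with knapsacks} problem of Badanidiyuru et al.~\cite{BKS}. Kumar and Kleinberg~\cite{KK} allowed negative costs, together with a void action that restores every resource at some rate $\beta$. The resulting model is known as \emph{bandits with replenishable knapsacks} (BwRK).

Put $\nu=\rho+\beta$ and $\alpha=\nu/(1+\beta)$. The main result of Bernasconi et al.~\cite{BCCF} is a best-of-both-worlds theorem for an algorithm that knows neither $\beta$ nor the input model. With high probability, it earns an $\alpha$ fraction of the reward of the best fixed action if the inputs are adversarial, and the full linear-programming benchmark if they are i.i.d. In both cases the additive error is
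\begin{equation}\label{eq:old}
O\Big(\frac{m^4}{\nu^2}\big(\EP_{\delta}+\cE_\delta\big)\Big),
\qquad\text{where}\quad \cE_\delta:=\sqrt{8T\log(4mT/\delta)}.
\end{equation}
Here $\delta\in(0,1]$ is a confidence parameter, and $\EP_\delta$ is the regret bound of a given learning algorithm for $\cX$.

Their proof couples a primal and a dual learner. Both must be \emph{weakly adaptive}, meaning that they have small regret on every interval, and the primal must cope with payoffs of unknown range. The longest step, which extends an argument of Castiglioni et al.~\cite{CCK23}, shows that the unprojected multipliers remain bounded. The same ingredients are used for general constraints in~\cite{BCC}. For finitely many actions and soft constraints, a later paper~\cite{Beyond} replaces them by adaptively weighted optimistic cost estimates and a regret minimizer on moving sets. Chiefari et al.~\cite{CSM} bound the multipliers by a short drift argument, but in their model the learner sees $(f_t,\vc_t)$ before acting.

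\xhdr{Contributions.} We prove the theorem with error $18(\EP_\delta+\cE_\delta)/\nu$ in place of~\eqref{eq:old}, for the same action sets, feedback, benchmarks and success probabilities (Corollary~\ref{cor:main}). An ordinary primal regret minimizer also suffices, if it is run at confidence $\delta/T$. The proof is one accounting lemma, shared by the two input models, plus the Azuma--Hoeffding inequality and the regret bound of Hedge.

The learner plays the void action until it has saved about $2R$ units of every resource, where $R$ is of the order of the regret bounds. Say this takes $n$ rounds. It then runs an ordinary primal-dual algorithm, with multipliers capped at $n/R$, until the reserve of some resource is gone. At that price the reserve is worth $2n$. One half covers the regret of the two learners, and the other half covers the $n$ idle rounds. The rate $\beta$ is needed only in the analysis, to choose the comparator and to bound the last value of $n$.

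Several ingredients are borrowed. The Lagrangian game between two regret minimizers comes from Immorlica et al.~\cite{ISSS}, who also restart it in phases. Paying for idle rounds with the dual utility of an exhausted resource is a standard argument~\cite{AD,BLM,CCK22,BCCF}, and our adversarial comparator is the one in~\cite{BCCF}. Building a reserve before using it appears in bilateral trade~\cite{Trade} and in online linear programming with replenishment~\cite{OLP}. For stochastic inputs, Castiglioni et al.~\cite{Unify} estimate the feasibility margin in an initial phase; as noted in~\cite{BCC}, such an estimate says little about future adversarial inputs. The step that we believe to be new is the rule $n/R$. It records what the current reserve has cost, so it does not have to predict anything.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and inequalities between vectors are coordinatewise. A \emph{mixture} is a probability measure $\xi$ on $\cX$, and $h(\xi)$ stands for $\E_{x\sim\xi}[h(x)]$. All functions are assumed measurable.

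\subsection{Basic set-up}

The action set $\cX$ is arbitrary and contains a known void action $\void$. The input of round $t$ is a pair $f_t:\cX\to[0,1]$, $\vc_t:\cX\to[-1,1]^m$. After choosing $x_t$, the learner sees only $f_t(x_t)$ and $\vc_t(x_t)$. Given $\rho\in[0,1]$, the budget of resource $i$ at the start of round $t$ and the \emph{excess cost} of an action are
\[
B_{t,i}:=\rho T-\sum_{s<t}c_{s,i}(x_s),\qquad g_{t,i}(x):=c_{t,i}(x)-\rho\in[-2,1].
\]
As in~\cite{KK,BCCF}, the learner must obey the \emph{budget rule}: it plays $\void$ whenever some $B_{t,i}<1$. If $\void$ never has a positive cost, this keeps all budgets non-negative.

The replenishment rate $\beta\in[0,1]$ in the two assumptions below is unknown to the learner. Throughout, $\nu:=\rho+\beta\in(0,2]$ and $\alpha:=\nu/(1+\beta)\le1$.

\subsection{Baseline adversarial setting}

The inputs form an arbitrary fixed sequence, and the benchmark is $\OPT:=\sup_{x\in\cX}\sum_{t=1}^Tf_t(x)$.

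\begin{assumption}\label{ass:adv}
In the adversarial setting, $c_{t,i}(\void)\le-\beta$ for all $t$ and $i$.
\end{assumption}

\subsection{Baseline stochastic setting}

The inputs are i.i.d.\ with means $\bar f$ and $\bar\vc$. The benchmark is $T\cdot\OPTLP$, where
\[
\OPTLP:=\sup\{\bar f(\xi):\ \bar c_i(\xi)\le\rho\text{ for all }i\in[m]\}.
\]

\begin{assumption}\label{ass:stoc}
In the stochastic setting, $\bar c_i(\void)\le-\beta$ for all $i$.
\end{assumption}

\subsection{Regret minimization}

If an algorithm picks points $w_t\in\mathcal W$ and faces utilities $u_t$, its regret on a set of rounds $G$ is $\sup_{w\in\mathcal W}\sum_{t\in G}(u_t(w)-u_t(w_t))$. We use two such algorithms. The \emph{primal} plays in $\cX$, with utilities in $[0,1]$ and bandit feedback. The \emph{dual} plays in $\{\vp\in\mathbb R^m_{\ge0}:\|\vp\|_1\le1\}$, with linear utilities and full feedback.

\section{Save-then-spend template}\label{sec:template}

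Algorithm~\ref{alg} has one parameter, $R$. It divides time into \emph{epochs}, each made of a saving phase $S$ followed by a spending phase $G$. The horizon may cut the last epoch short in either phase.

\begin{algorithm}[ht]
\caption{Save, then spend}\label{alg}
\textbf{Input:} $R>0$, a primal and a dual regret minimizer.\\
Repeat the following epoch, stopping as soon as $T$ rounds have been played.
\begin{enumerate}
\item \textbf{Save.} Play $\void$ until the set $S$ of rounds in this phase satisfies
\[
\textstyle\sum_{t\in S}g_{t,i}(\void)\le-(2R+1)\quad\text{for every } i\in[m].
\]
\item \textbf{Price.} Set $L:=|S|/R$, and restart both regret minimizers.
\item \textbf{Spend.} In each round, get $x_t$ from the primal and $\vp_t$ from the dual, set $\vl_t:=L\vp_t$, and play $x_t$. Give the dual the utility $\vp\mapsto\ip{\vp}{\vg_t(x_t)}$. Give the primal the value $u_t(x_t)$, where
\[
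u_t(x):=\frac{L+f_t(x)-\ip{\vl_t}{\vc_t(x)}}{3L}.
\]
Continue until the set $G$ of rounds in this phase satisfies
\[
\textstyle\sum_{t\in G}g_{t,i}(x_t)\ge2R\quad\text{for some } i\in[m].
\]
\end{enumerate}
\end{algorithm}

Since $g_{t,i}\ge-2$, a completed saving phase lasts more than $R$ rounds. Hence $L\ge1$, and $u_t$ takes values in $[0,1]$. Up to a term that does not depend on $x$, the function $3Lu_t$ is the Lagrangian
\[
\cL_t(x):=f_t(x)-\ip{\vl_t}{\vg_t(x)}.
\]
The algorithm does not need to check its budget, because it spends only what it has saved.

\begin{lemma}\label{lem:budget}
On every input, Algorithm~\ref{alg} obeys the budget rule.
\end{lemma}

\section{General guarantees of the template}\label{sec:general}

In this section the two regret minimizers are arbitrary. Fix $\RP,\RD\ge0$. Call a run \emph{regular} if, on each of its spending phases, the primal regret is at most $\RP$ and the dual regret is at most $\RD$.

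The accounting for an epoch has three entries. Saving loses at most $|S|=LR$. Regret and noise in the spending phase lose at most another $LR$. If the phase is completed, some resource has been overspent by $2R$, and the dual turns this into a gain of $2LR$. The next lemma makes this precise for any target rewards $v_t$, with an allowance $H$ for noise.\footnote{Complete proofs are in Appendices~\ref{app:main} and~\ref{app:choose}.}

\begin{lemma}\label{lem:main}
Let $H\ge0$ and $R\ge3\RP+\RD+H+3$. Let $\xi$ be a mixture and $v_1,\dots,v_T\in[0,1]$. Consider a regular run in which
\begin{align}
\sum_{t\in I}g_{t,i}(\void)&\le-\nu|I|+H
&&\text{for all $i$ and every prefix $I$ of a saving phase,}\label{eq:save}\\
\sum_{t\in G}\cL_t(\xi)&\ge\sum_{t\in G}v_t-LH
&&\text{for every spending phase $G$, with its price $L$.}\label{eq:spend}
\end{align}
Then $\sum_{t=1}^Tf_t(x_t)\ge\sum_{t=1}^Tv_t-6R/\nu$.
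\end{lemma}

\subsection{Adversarial setting}

Any action, played with probability $\alpha$ and replaced by $\void$ otherwise, has non-positive expected excess cost in every round. So Lemma~\ref{lem:main} applies with $H=0$.

\begin{theorem}\label{thm:adv}
Let $R\ge3\RP+\RD+3$. In the adversarial setting, every regular run of Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^Tf_t(x_t)\ge\alpha\cdot\OPT-\frac{6R}{\nu}.
\]
\end{theorem}

\subsection{Stochastic setting}

Here the comparator is a mixture that is feasible for the linear program. Conditions~\eqref{eq:save} and~\eqref{eq:spend} then follow from a single martingale bound.

\begin{theorem}\label{thm:stoc}
Let $R\ge3\RP+\RD+\frac32\cE_\delta+3$. In the stochastic setting, outside an event of probability at most $\delta$, every regular run of Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^Tf_t(x_t)\ge T\cdot\OPTLP-\frac{6R}{\nu}.
\]
\end{theorem}

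\section{Choosing the regret minimizers}\label{sec:choose}

It remains to make the run regular. For the dual we take Hedge~\cite{FS}. If $V_{t,i}$ is the total excess cost of resource $i$ in the current spending phase before round $t$, Hedge plays
\[
p_{t,i}:=\frac{e^{\eta V_{t,i}}}{1+\sum_{j=1}^m e^{\eta V_{t,j}}},\qquad\eta:=\sqrt{2\log(m+1)/T}.
\]

\begin{lemma}[{standard; see \cite[Theorem 2.2]{CBL}}]\label{lem:hedge}
The regret of Hedge on each spending phase is at most $\RD:=\sqrt{2T\log(m+1)}$.
\end{lemma}

The primal depends on the application. As in~\cite{BCCF}, it is a black box.

\begin{assumption}\label{ass:primal}
For each $\delta\in(0,1]$, the primal can be tuned so that, against $T$ adaptively chosen utility functions with values in $[0,1]$, its regret is at most $\EP_\delta\ge0$ with probability at least $1-\delta$.
\end{assumption}

We say that the primal is \emph{weakly adaptive} if this bound holds for the largest regret over all intervals. For unknown $\beta$, this stronger property is assumed in~\cite{BCCF}, along with a guarantee for utilities of unknown range. We can now state the main result.

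\begin{corollary}[Best of both worlds]\label{cor:main}
Under Assumption~\ref{ass:primal}, run Algorithm~\ref{alg} with Hedge as the dual, with the primal tuned to confidence $\delta/T$, and with
\[
\RP:=\EP_{\delta/T},\qquad R:=3(\RP+\cE_\delta).
\]
This algorithm obeys the budget rule and uses no knowledge of $\beta$ or of the input model. In the adversarial setting, with probability at least $1-\delta$,
\[
\sum_{t=1}^Tf_t(x_t)\ge\alpha\cdot\OPT-\frac{18}{\nu}\big(\RP+\cE_\delta\big).
\]
In the stochastic setting, with probability at least $1-2\delta$,
\[
\sum_{t=1}^Tf_t(x_t)\ge T\cdot\OPTLP-\frac{18}{\nu}\big(\RP+\cE_\delta\big).
\]
A weakly adaptive primal may instead be tuned to confidence $\delta$ and never restarted. The same conclusions then hold with $\RP:=\EP_\delta$.
\end{corollary}

Since $\nu\le2$, we have $18/\nu\le36m^4/\nu^2$. The last case of the corollary therefore gives the bound~\eqref{eq:old} of~\cite[Section 5.2]{BCCF} under the hypotheses made there.

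\section{Applications}

\subsection{Bandits with replenishable knapsacks}

Let $\cX=[K]$ with $K\ge2$. By Neu~\cite[Theorem 1]{Neu}, the algorithm EXP3-IX satisfies Assumption~\ref{ass:primal} with
\[
\EP_\delta=2\sqrt{2KT\log K}+\Big(\sqrt{2KT/\log K}+1\Big)\log(2/\delta).
\]
Substituting this into Corollary~\ref{cor:main} gives both theorems of~\cite[Section 6.1]{BCCF}, with $1/\nu$ in place of $m^4/\nu^2$.

\begin{theorem}\label{thm:bwrk}
There is an algorithm for BwRK with $K$ arms, not depending on $\beta$, whose reward is within
\[
O\Big(\frac{\sqrt{KT}}{\nu}\log\frac{mKT}{\delta}\Big)
\]
of $\alpha\cdot\OPT$ or better with probability at least $1-\delta$ in the adversarial setting. In the stochastic setting, the same algorithm has this guarantee against $T\cdot\OPTLP$ with probability at least $1-2\delta$.
\end{theorem}

In the stochastic setting, \cite{BCCF} also lets $\void$ be a distribution over arms. To cover this case, add an arm that samples from that distribution. The inputs remain i.i.d., and $\OPTLP$ does not change.

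\subsection{Discussion}

When a lower bound $\tilde\nu\le\nu$ is known, \cite[Section 5.1]{BCCF} obtains error $O((\EP_\delta+\cE_\delta)/\tilde\nu)$ from an ordinary primal. Corollary~\ref{cor:main} matches this without knowing $\tilde\nu$, except that the primal runs at confidence $\delta/T$. A remark in Appendix~\ref{app:choose} removes that difference when $\tilde\nu$ is known.

We obtain the guarantees of~\cite{BCCF} with a different algorithm, so we neither use nor reprove the bound on the multipliers of theirs. Their Section~4 also contains two inequalities for their own template, in which the regret terms are left unevaluated. Theorems~\ref{thm:adv} and~\ref{thm:stoc} play that role here. For comparison, Appendix~\ref{app:orig} derives the original inequalities; nothing else in this paper depends on it.

\appendix

\section{Proofs for Sections~\ref{sec:template} and~\ref{sec:general}}\label{app:main}

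\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Fix a resource $i$ and a spending round $t$. A completed saving phase has total excess cost at most $-(2R+1)$. A completed spending phase has total excess cost at most $2R+1$, because $g_{s,i}\le1$. So each earlier epoch contributes at most $0$ to $\sum_{s<t}g_{s,i}(x_s)$, and the current epoch contributes at most $-(2R+1)+2R=-1$. Hence
\[
B_{t,i}=\rho(T-t+1)-\sum_{s<t}g_{s,i}(x_s)\ge1.
\]
In all other rounds the algorithm plays $\void$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Call the sum of $f_t(x_t)-v_t$ over an epoch its \emph{surplus}.

\xhdr{Part 1: completed epochs have non-negative surplus.}
Take an epoch that reaches its spending phase, and let $V:=\max\{0,\max_i\sum_{t\in G}g_{t,i}(x_t)\}$. This is the total utility of the best fixed dual decision on $G$, so the dual regret bound gives
\[
\sum_{t\in G}\ip{\vl_t}{\vg_t(x_t)}\ge L(V-\RD).
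\]
The primal regret bound, averaged over $x\sim\xi$ and combined with~\eqref{eq:spend}, gives
\[
\sum_{t\in G}\big(f_t(x_t)-\ip{\vl_t}{\vg_t(x_t)}\big)\ge\sum_{t\in G}\cL_t(\xi)-3L\RP\ge\sum_{t\in G}v_t-L(3\RP+H).
\]
Adding the two, we get $\sum_{t\in G}(f_t(x_t)-v_t)\ge L(V-R)$. Each of the $|S|=LR$ saving rounds loses at most $1$, so
\begin{equation}\label{eq:surplus}
\text{surplus}\ \ge\ L(V-2R).
\end{equation}
A completed epoch has $V\ge2R$, so its surplus is non-negative.

\xhdr{Part 2: the last epoch loses little.}
Let $S$ be the saving phase of the last epoch. The surplus of this epoch is at least $-2|S|$. This follows from~\eqref{eq:surplus} and $V\ge0$ if spending has begun, and it is immediate otherwise. After $|S|-1$ rounds the saving target had not been met. So, by~\eqref{eq:save},
\[
-(2R+1)<-\nu(|S|-1)+H.
\]
Since $\nu\le2$, this gives $\nu|S|\le2R+H+3\le3R$. The total surplus is thus at least $-6R/\nu$.
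\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Fix $x\in\cX$. Let $\xi$ play $x$ with probability $\alpha$ and $\void$ otherwise. By Assumption~\ref{ass:adv}, we have $g_{t,i}(\void)\le-\nu$ and $c_{t,i}(\xi)\le\alpha-(1-\alpha)\beta=\rho$. The second inequality gives $\cL_t(\xi)\ge\alpha f_t(x)$. Apply Lemma~\ref{lem:main} with $H=0$ and $v_t=\alpha f_t(x)$, and take the supremum over $x$.
\end{proof}

We use the Azuma--Hoeffding inequality in the following form~\cite[Lemma A.7]{CBL}. Let $Z_1,\dots,Z_n$ be an adapted sequence. Suppose that, given the past, each $Z_t$ has mean at most $0$ and lies in an interval of length $b$. Then $\Pr[\sum_tZ_t>H]\le\exp(-2H^2/(nb^2))$ for all $H\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:stoc}]
Fix a mixture $\xi$ with $\bar c_i(\xi)\le\rho$ for all $i$. Let $v_t:=\bar f(\xi)$ and $H:=\frac32\cE_\delta$. Define
\[
Z_{t,0}:=\frac{v_t-\cL_t(\xi)}{L}\ \text{ in spending rounds},\qquad
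Z_{t,i}:=g_{t,i}(\void)+\nu\ \text{ in saving rounds }(i\in[m]),
\]
and set each variable to $0$ in the remaining rounds. The type of round $t$, and in a spending round also $L$ and $\vl_t$, are fixed before $(f_t,\vc_t)$ is drawn. Given the past, each variable therefore has mean at most $0$, by the choice of $\xi$ and Assumption~\ref{ass:stoc}. Each also lies in an interval of length $3$, because $\|\vl_t\|_1\le L$ and $L\ge1$.

Apply Azuma--Hoeffding to each of these $m+1$ sequences on each of the at most $T^2$ intervals of $[T]$. The probability that one of the sums exceeds $H$ is at most
\[
(m+1)T^2e^{-2H^2/(9T)}=(m+1)T^2\Big(\frac{\delta}{4mT}\Big)^4\le\delta.
\]
If none does, then~\eqref{eq:save} and~\eqref{eq:spend} hold. By Lemma~\ref{lem:main}, the event that the run is regular and earns less than $T\bar f(\xi)-6R/\nu$ has probability at most $\delta$. These events increase with $\bar f(\xi)$, so the bound persists as $\bar f(\xi)\uparrow\OPTLP$.
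\end{proof}

\section{Proofs for Section~\ref{sec:choose}}\label{app:choose}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
Let $W_t:=1+\sum_ie^{\eta V_{t,i}}$. Then $W_{t+1}/W_t=\E[e^{\eta Y}]$, where $Y$ equals $g_{t,i}(x_t)$ with probability $p_{t,i}$ and $0$ with the remaining probability. As $Y\in[-1-\rho,1-\rho]$, Hoeffding's lemma gives
\[
\log(W_{t+1}/W_t)\le\eta\ip{\vp_t}{\vg_t(x_t)}+\eta^2/2.
\]
Over a phase $G$, the quantity $\log W_t$ goes from $\log(m+1)$ to at least $\eta V$, with $V$ as in the proof of Lemma~\ref{lem:main}. Summing over $G$ yields
\[
V-\sum_{t\in G}\ip{\vp_t}{\vg_t(x_t)}\le\frac{\log(m+1)}{\eta}+\frac{\eta T}{2}=\sqrt{2T\log(m+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Condition on the inputs and on the history before a spending phase. The restarted primal faces adaptively chosen utilities in $[0,1]$. Pad them with zero utilities to length $T$, which does not change the regret. By Assumption~\ref{ass:primal}, the regret on the phase exceeds $\EP_{\delta/T}$ with probability at most $\delta/T$. There are at most $T$ phases, so by Lemma~\ref{lem:hedge} the run is regular with probability at least $1-\delta$.

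For a weakly adaptive primal that is never restarted, every spending phase is an interval of its history. The run is then regular with probability at least $1-\delta$ for $\RP=\EP_\delta$. Appendix~\ref{app:main} applies to this variant too, since it uses only regularity and never the restarts.

Finally, $\RD\le\cE_\delta/2$ and $3\le\cE_\delta$. So $R=3(\RP+\cE_\delta)$ meets the requirements of Theorems~\ref{thm:adv} and~\ref{thm:stoc}, which give the two bounds. The budget rule is Lemma~\ref{lem:budget}.
\end{proof}

\xhdr{Remark (known lower bound on $\nu$).}
Given $0<\tilde\nu\le\nu$, use $L=3/\tilde\nu\ge1$ in every epoch. Run one ordinary primal at confidence $\delta$, without restarts, and set $\RP=\EP_\delta$ and $R=3(\RP+\cE_\delta)$. The argument of Part~2 of Lemma~\ref{lem:main} gives $|S|\le3R/\nu\le LR$ for every saving phase. Because $L$ is constant, the primal regret $3L\RP$ can be charged once for the whole run. Apart from that charge, Part~1 credits each epoch with at least $L(V-\RD-H-R)$, where $V=0$ if spending has not begun. This is non-negative for completed epochs. The total error is thus at most $L(3\RP+\RD+H+R)\le2LR=18(\EP_\delta+\cE_\delta)/\tilde\nu$.

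\section{The inequalities for the original template}\label{app:orig}

This appendix condenses the argument of~\cite[Section 4]{BCCF} and contains no new idea. Their template plays $\void$ on the set $F$ of rounds in which some budget is below $1$. On the set $A$ of remaining rounds, it runs a primal with utilities $\cL_t$ and a dual that chooses $\vl_t\ge0$, with utilities $\vl\mapsto\ip{\vl}{\vg_t(x_t)}$. Let $\tau:=\max(F\cup\{0\})$. Let $Q$ be the sum of three regrets: that of the primal on $A$, and those of the dual before and after $\tau$ against $\{\vl\ge0:\|\vl\|_1\le1/\nu\}$.

Some resource $i$ satisfies $\sum_{t\le\tau}g_{t,i}(x_t)\ge-2$: take one with $B_{\tau,i}<1$, or any resource if $\tau=0$. Compare the primal with a mixture $\xi$. Compare the dual with $1/\nu$ times the $i$-th unit vector before $\tau$, and with $0$ afterwards. This gives
\[
\sum_{t=1}^Tf_t(x_t)\ \ge\ \sum_{t\in A}\cL_t(\xi)+\sum_{t\in A,\,t\le\tau}\frac{g_{t,i}(x_t)}{\nu}-Q
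\ \ge\ \sum_{t=1}^TY_{t,i}-\frac2\nu-Q,
\]
where $Y_{t,i}:=\cL_t(\xi)$ for $t\in A$ and $Y_{t,i}:=-g_{t,i}(\void)/\nu$ for $t\in F$.

In the adversarial setting, the mixture from the proof of Theorem~\ref{thm:adv} gives $Y_{t,i}\ge\alpha f_t(x)$ for all $t$. So the reward is at least $\alpha\cdot\OPT-2/\nu-Q$, which is their adversarial inequality.

In the stochastic setting, suppose that $\|\vl_t\|_1\le M$ for a constant $M\ge1/\nu$, and let $\xi$ be feasible for the linear program. Given the past, $Y_{t,i}$ has mean at least $\bar f(\xi)$ and lies in an interval of length $4M$. Apply Azuma--Hoeffding, take a union bound over $i$, and let $\bar f(\xi)\uparrow\OPTLP$. With probability at least $1-\delta$, the reward is at least $T\cdot\OPTLP-2/\nu-M\cE_\delta-Q$. For $M=1/\nu$ this is their stochastic inequality. For larger multipliers we keep the factor $M$, which appears in their concentration lemma but not in the statement of their theorem.

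\end{document}
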